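# A Quadratic Lower Bound for Blind Demixing and Super-resolution via Vectorized Hankel Lift with Fourier Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Vectorized Hankel Lift (MVHL) separates $K$ trains of $r$ spikes, blurred by unknown responses from $s$-dimensional subspaces, using $n$ samples of their sum. It has been claimed to succeed once $n\gtrsim Ksr\log(sn)$, in particular for subspaces with random Fourier rows. We show that this rate is unattainable for those subspaces. For the square lift and uniformly random locations, phases and coefficient vectors, the success probability is $O(n\sqrt s/(Kr)^2+r/n)$. If moreover $K\to\infty$, $s/\log K\to\infty$ and $n\gg Ksr\log^{10}n$, it equals
$$\exp\Big(-\sqrt{6/\pi}\;\frac{K^2r^2}{n\sqrt s}\Big)+o(1).$$
The cause is a vector common to all the subspaces, through which nearby spikes of different users interfere. In the same model, giving the common component its own nuclear norm restores a rate linear in $Ksr$, up to logarithms.

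## I. Introduction

In simultaneous blind demixing and super-resolution, a receiver observes the low frequencies of a sum of $K$ point source signals, each convolved with its own unknown point spread function. The task is to recover every signal. Examples arise in joint radar and communications [1] and in multi-user message recovery [2].

The problem becomes tractable when each point spread function lies in a known subspace. Following the single-user theory [3], [4], the rows of the subspace matrices are usually drawn from a bounded isotropic population. A standard example is the *Fourier population* $(1,e^{2\pi\imath f},\dots,e^{2\pi\imath(s-1)f})$ with $f$ random.

Wang, Chen, Fan, Zhao and Yu [5] introduced MVHL and stated that $n\gtrsim Ksr\log(sn)$ samples suffice for every such population. Their simulations use the Fourier population with random locations and phases. Chen [6] analyzes a nonconvex method for centered populations, at a rate of order $K^2s^2r^2$ up to logarithms and conditioning. That work quotes the rate $K^2sr\log^4(sn)$ for MVHL, and suggests that its own quadratic rate is an artifact of the proof. In blind deconvolution and demixing with Gaussian encoders, the quadratic rate of [7] was indeed reduced to a linear one in [8]. For atomic norm minimization (ANM), a rate linear in $K$ is given in [2] under a separation condition. The closest negative results known to us are the resolution limits of ANM for one signal [9], [10] and the bounds for simultaneously structured models [11]. We know of no earlier lower bound for MVHL.

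We prove that for the Fourier population a quadratic dependence on $Kr$ is necessary, and for large $s$ we find its exact constant. In particular, the main theorem of [5] is false as stated. Although the Hankel lift imposes no explicit separation within a user, it has a resolution limit of order $1/(n\sqrt s)$ *between* users, and its success is decided by a birthday problem at that scale. We also show that, among the populations allowed in [5], this obstruction arises precisely for those whose mean has norm one.

## II. Problem formulation and proposed method

### A. Problem Formulation

Throughout, $K,s\ge2$, $N=Kr$, and $n=2m-1$ with $m\ge r$ and $n$ larger than an absolute constant. The letters $c,C$ denote positive absolute constants.

The spikes are indexed by $i=1,\dots,N$. User $k$ owns a set $I_k$ of $r$ spikes, and $k(i)$ is the owner of spike $i$. A *cross pair* is an unordered pair of spikes with different owners. Spike $i$ has location $\tau_i\in\mathbb R/\mathbb Z$, amplitude $d_i\ne0$ and phase $\phi_i=d_i/|d_i|$. Put
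$$a_\tau[j]=e^{-2\pi\imath(j-m+1)\tau},\qquad j=0,\dots,n-1.$$
Centering the index $j$ only rotates the amplitudes. Given unit coefficient vectors $h_k\in\mathbb C^s$, the unknown tuple $X^\natural$ consists of
$$X_k^\natural=h_kx_k^{\mathsf T},\qquad x_k=\sum_{i\in I_k}d_ia_{\tau_i}.$$
Let $b_{k,j}^{\mathsf H}$ be the $j$-th row of the subspace matrix $B_k\in\mathbb C^{n\times s}$. We observe $y=\mathcal A(X^\natural)$, where
$$\mathcal A(X)[j]=\sum_{k=1}^Kb_{k,j}^{\mathsf H}X_ke_j .$$

### B. Proposed Method

For a row vector $x^{\mathsf T}$, let $\mathcal H(x^{\mathsf T})=(x[l+l'])_{0\le l,l'<m}$. For a matrix, $\mathcal H$ stacks the Hankel matrices of its rows, so $\mathcal H(hx^{\mathsf T})=h\otimes\mathcal H(x^{\mathsf T})$. Up to a row permutation, this is the square vectorized Hankel lift of [4]. MVHL is the program
$$\min_X\ \sum_{k=1}^K\|\mathcal H(X_k)\|_*\quad\text{s.t.}\quad\mathcal A(X)=y.\tag{1}$$
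We write $p$ for the probability that $X^\natural$ is its unique solution.

Suppose a unit vector $w$ satisfies $b_{k,j}^{\mathsf H}w=1$ for all $k,j$. For this case we propose the *split lift*, which has an extra variable $\tilde X_0\in\mathbb C^{1\times n}$:
$$\min\ \sum_{k=0}^K\|\mathcal H(\tilde X_k)\|_*\quad\text{s.t.}\quad\tilde X_0^{\mathsf T}+\mathcal A(\tilde X_1,\dots,\tilde X_K)=y,\quad w^{\mathsf H}\tilde X_k=0\ \ (k\ge1).\tag{2}$$

## III. Main results

**Assumption III.1.** The vectors $b_{k,j}$ are independent copies of a vector $b$ with $\mathbb E\,bb^{\mathsf H}=I_s$ and $\max_l|b[l]|^2\le\mu_0$.

**Remark III.1.** This is the subspace assumption of [5]. If $w=\mathbb Eb$, the covariance of $b$ is $I-ww^{\mathsf H}$. Hence $\|w\|\le1$, and $\|w\|=1$ forces $b^{\mathsf H}w=1$ almost surely. The Fourier population, with $f$ uniform on $[0,1)$ or on a DFT grid of size at least $s$, has $\mu_0=1$ and $w=e_0$.

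**Assumption III.2.** The locations $\tau_i$ and the phases $\phi_i$ are uniformly distributed, mutually independent, and independent of the subspaces. The moduli $|d_i|>0$ are arbitrary and fixed. The unit vectors $h_k$ are fixed unless stated otherwise.

**Remark III.2.** The locations and phases are those of the simulations in [5]. No separation and no bound on the dynamic range is imposed.

Given a unit vector $w$, define $\alpha_k=w^{\mathsf H}h_k$, $\sigma=\pi\sqrt{(m^2-1)/3}$, and
$$\Lambda=\frac{2r^2}{\sigma}\sum_{k<k'}\int_0^1|\alpha_k-e^{2\pi\imath t}\alpha_{k'}|\,dt .$$
Each integral lies between $\max(|\alpha_k|,|\alpha_{k'}|)$ and $|\alpha_k|+|\alpha_{k'}|$. Therefore
$$\Lambda\asymp\frac{Kr^2}{n}\sum_k|\alpha_k|.\tag{3}$$

The lower bound needs no randomness in the subspaces.

**Theorem III.1.** Suppose that $B_1w=\dots=B_Kw$ for a fixed unit vector $w$, and that Assumption III.2 holds. Then $X^\natural$ is a solution of (1) with probability at most
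$$\frac{160}{\Lambda}+\frac{1024\,r}{m}.$$

The next theorem shows that $\Lambda$ is the right quantity.

**Theorem III.2.** Suppose that Assumptions III.1 and III.2 hold and that $w=\mathbb Eb$ has norm one. Let $0<\varepsilon\le1/4$ and $n\ge C\varepsilon^{-4}\mu_0Ksr\log^{10}n$.

(a) If $\max_k|\alpha_k|\le1-\varepsilon$, then $p\ge1-CN^2/(\varepsilon n)$.

(b) If $\max_k|\alpha_k|\le c\varepsilon^2$, then
$$e^{-(1+\varepsilon)\Lambda}-\eta\ \le\ p\ \le\ e^{-(1-\varepsilon)\Lambda}+\eta,\qquad\eta=C\varepsilon^{-5}\,\frac{N^3\log^2n}{n^2}.$$

**Corollary III.3.** Suppose that Assumptions III.1 and III.2 hold with $\|\mathbb Eb\|=1$, and put $\lambda=K^2r^2/(n\sqrt s)$.

(a) If $|\alpha_k|=s^{-1/2}$ for all $k$, then $p\le C(1/\lambda+r/n)$. If also $n\ge C\mu_0Ksr\log^{10}n$, then $p\ge1-C\lambda$.

(b) Let the $h_k$ be drawn independently and uniformly from the complex unit sphere. Then $p\le C(1/\lambda+r/n)$. If also $K\to\infty$, $s/\log K\to\infty$ and $n/(\mu_0Ksr\log^{10}n)\to\infty$, then
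$$p=\exp\big(-\sqrt{6/\pi}\,\lambda\big)+o(1).$$

**Remark III.3.** For the Fourier population, part (a) covers all coefficient vectors with entries of equal modulus. Take $r=1$, $s=2$ and $n\asymp K^{3/2}$. The hypotheses of [5, Theorem III.1] then hold with $\mu_0=1$ and $\mu_1=2$, so that theorem asserts $p\to1$. In fact $p=O(K^{-1/2})$. The argument in [5] treats the cross terms $\mathcal A_k^*\mathcal A_{k'}$ as small, but their expectation is the map $X\mapsto ww^{\mathsf H}X$.

The quadratic term requires a unit mean, and even then it can be avoided by changing the relaxation.

**Theorem III.4.** Suppose that Assumptions III.1 and III.2 hold, and let $w=\mathbb Eb$.

(a) If $\|w\|<1$ and $n\ge C(1-\|w\|^2)^{-3}\mu_0Ksr\log^{10}n$, then $p\ge1-n^{-2}$.

(b) If $\|w\|=1$ and $n\ge C\mu_0Ksr\log^{10}n$, then with probability at least $1-n^{-2}$ the unique solution of (2) is
$$\tilde X_0=\sum_kw^{\mathsf H}X^\natural_k,\qquad\tilde X_k=(I-ww^{\mathsf H})X_k^\natural .$$
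If all $|\alpha_k|<1$, this solution determines $X^\natural$ by linear algebra.

Finally, no choice of subspaces brings MVHL below $Ksr$ samples for generic signals, although the model has only $O(K(s+r))$ parameters.

**Proposition III.5.** Fix any subspaces and any distinct locations. If $n<Ksr$, then for almost all amplitudes and unit coefficient vectors, $X^\natural$ is not a solution of (1).

## IV. Proofs of Main Results

We discard the null event that two locations coincide. Define unit vectors in $\mathbb C^m$ by
$$u_i[l]=m^{-1/2}e^{-2\pi\imath(l-(m-1)/2)\tau_i},\qquad v_i=\bar u_i,$$
so that $\mathcal H(a_{\tau_i}^{\mathsf T})=m\,u_iv_i^{\mathsf H}$. Changing the real representative of $\tau_i$ multiplies $u_i$ and $v_i$ by the same sign. When comparing two spikes, we choose representatives that realize their distance on the circle.

Let $\mathcal U_k,\mathcal V_k$ be the spans of the $u_i$ and of the $v_i$ with $i\in I_k$, and let $\mathcal U,\mathcal V$ be the spans over all spikes. We write $P_{\mathcal W}$ for the orthogonal projection onto $\mathcal W$. Let $E_k$ be the polar factor of $\mathcal H(x_k^{\mathsf T})$, a partial isometry from $\mathcal V_k$ onto $\mathcal U_k$. Set
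$$\beta_i=\alpha_{k(i)}\phi_i,\qquad\omega_{ii'}=|\alpha_{k(i)}|+|\alpha_{k(i')}|,\qquad\theta_{ii'}=\sigma\,\mathrm{dist}(\tau_i,\tau_{i'}).$$
We drop the subscripts of $\omega$ and $\theta$ when the pair is clear. In this notation,
$$\Lambda=\frac2\sigma\sum_{\text{cross pairs}}\mathbb E|\beta_i-\beta_{i'}|,\qquad\frac\omega2\le\mathbb E|\beta_i-\beta_{i'}|\le\omega.\tag{4}$$

With $t=\tau_i-\tau_{i'}$, both $u_i^{\mathsf H}u_{i'}$ and $v_i^{\mathsf H}v_{i'}$ equal the real number
$$\frac1m\sum_{l=0}^{m-1}\cos\big(2\pi(l-\tfrac{m-1}2)t\big)=\frac{\sin\pi mt}{m\sin\pi t}.$$
Elementary bounds on these two expressions give
$$\theta^2(1-C\theta^2)\le\|v_i-v_{i'}\|^2=\|u_i-u_{i'}\|^2\le\theta^2,\qquad1-|v_i^{\mathsf H}v_{i'}|\ge c\min(1,\theta^2).\tag{5}$$

### A. Deterministic Optimality Condition

For subspaces $\mathcal C,\mathcal R$, let $T(\mathcal C,\mathcal R)=\{Z:(I-P_{\mathcal C})Z(I-P_{\mathcal R})=0\}$. The tangent space of user $k$ is $T_k=T(h_k\otimes\mathcal U_k,\mathcal V_k)$. For a tuple $M$, write
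$$Z_k=\mathcal H(M_k),\qquad\|M\|_\perp=\sum_k\|P_{T_k^\perp}Z_k\|_* .$$
By the standard formula for the subdifferential of the nuclear norm [12], the one-sided derivative of the objective of (1) at $X^\natural$ in direction $M$ is
$$\Delta(M)=\mathrm{Re}\sum_k\langle h_k\otimes E_k,Z_k\rangle+\|M\|_\perp,\tag{6}$$
where $\langle A,B\rangle=\mathrm{tr}(A^{\mathsf H}B)$. If $X^\natural$ is a solution, then $\Delta\ge0$ on $\ker\mathcal A$. If $\Delta>0$ on $\ker\mathcal A\setminus\{0\}$, then it is the unique solution.

Let $\xi_i$ be the norm of the projection of $v_i$ onto the span of the other $r-1$ vectors $v_{i'}$ of the same user. Since $\mathbb E\,v_iv_i^{\mathsf H}=I/m$,
$$\mathbb E\,\xi_i^2=(r-1)/m.\tag{7}$$
The following estimate does not involve the moduli of the amplitudes. It is a columnwise relative of the multiplicative perturbation bounds in [13].

**Lemma IV.1.** For $i\in I_k$, $\|E_kv_i-\phi_iu_i\|\le4\xi_i$.

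*Proof.* We may assume $\xi_i<1/2$. Absorb the phases into the $u_i$, so that $H=\mathcal H(x_k^{\mathsf T})=\sum_{i\in I_k}t_iu_iv_i^{\mathsf H}$ with $t_i>0$. Let $(u_i')$ and $(v_i')$ be the dual bases in $\mathcal U_k$ and $\mathcal V_k$. Since $\|v_i'\|^2=1/(1-\xi_i^2)$ and $\langle v_i',v_i\rangle=1$,
$$\|v_i'-v_i\|=\xi_i/\sqrt{1-\xi_i^2}\le2\xi_i .$$
The same bound holds for $\|u_i'-u_i\|$.

The matrix $G=E_k^{\mathsf H}H=H^{\mathsf H}E_k$ is positive semidefinite, and
$$Gv_i'=t_iE_k^{\mathsf H}u_i,\qquad GE_k^{\mathsf H}u_i'=t_iv_i .$$
Put $z=E_k^{\mathsf H}u_i-v_i$. Then $G(v_i'-E_k^{\mathsf H}u_i')=t_iz$, so
$$0\le\langle v_i'-E_k^{\mathsf H}u_i',z\rangle=\langle(v_i'-v_i)-E_k^{\mathsf H}(u_i'-u_i),z\rangle-\|z\|^2 .$$
Hence $\|u_i-E_kv_i\|=\|z\|\le4\xi_i$. ∎

**Lemma IV.2.** Suppose that $B_1w=\dots=B_Kw$ for a unit vector $w$, and that $X^\natural$ solves (1). Then every cross pair satisfies
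$$|\beta_i-\beta_{i'}|\le\theta+\omega\big(2\theta+4\max(\xi_i,\xi_{i'})\big).\tag{8}$$

*Proof.* Let $k=k(i)$, $k'=k(i')$ and $|\zeta|=1$. Take $M_k=-M_{k'}=\zeta wa_{\tau_i}^{\mathsf T}/m$, with all other blocks zero. Then $M\in\ker\mathcal A$ and $Z_k=-Z_{k'}=\zeta(w\otimes u_i)v_i^{\mathsf H}$.

We have $P_{T_k^\perp}Z_k=0$ and $\|P_{T_{k'}^\perp}Z_{k'}\|_*\le\|v_i-v_{i'}\|\le\theta$. Since $\Delta(M)\ge0$ for every $\zeta$,
$$|\alpha_k\,u_i^{\mathsf H}E_kv_i-\alpha_{k'}\,u_i^{\mathsf H}E_{k'}v_i|\le\theta .$$
By Lemma IV.1 and (5),
$$|u_i^{\mathsf H}E_kv_i-\phi_i|\le4\xi_i,\qquad|u_i^{\mathsf H}E_{k'}v_i-\phi_{i'}|\le2\theta+4\xi_{i'} .$$
These three inequalities give (8). ∎

For example, if $r=1$ and two users have the same location but different $\beta_i$, then MVHL fails for every $n$.

### B. Proofs of the Lower Bounds

The variables $(\tau_i,\phi_i)$ are independent and uniform on a compact group. Attach to each cross pair an event determined by $(\tau_i-\tau_{i'},\phi_i/\phi_{i'})$. Conditioning on all spikes but one shows:

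**(P)** These events are pairwise independent. The event of $\{i,i'\}$ is independent of $\xi_i$, and also of $\xi_{i'}$.

*Proof of Theorem III.1.* Let $S$ count the cross pairs with $\theta<\omega/20$ and $\mathrm{Re}(\bar\beta_i\beta_{i'})\le0$. Each pair is counted with probability at least $\omega/(20\sigma)$, so $\mathbb ES\ge\Lambda/40$ by (4). By (P), $\mathrm{Var}\,S\le\mathbb ES$, and hence
$$\mathbb P(S\le\mathbb ES/2)\le160/\Lambda .$$

Let $S'$ count those of these pairs that have $\max(\xi_i,\xi_{i'})>1/16$. By (P) and (7), $\mathbb ES'\le512(r/m)\,\mathbb ES$, and hence
$$\mathbb P(S'\ge\mathbb ES/2)\le1024\,r/m .$$

Outside these two events, some pair is counted by $S$ but not by $S'$. For that pair, the left side of (8) is at least $\omega/2$. Since $\omega\le2$, the right side is at most $5\theta+\omega/4<\omega/2$. So $X^\natural$ is not a solution. ∎

**Remark IV.1.** The same obstruction applies to ANM. If the true spikes form an optimal atomic decomposition, duality gives $z\in\mathbb C^n$ such that the functions
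$$q_k(\tau)=\sum_jz[j]\,\overline{a_\tau[j]}\,b_{k,j}$$
have norm at most one and satisfy $q_{k(i)}(\tau_i)=\phi_ih_{k(i)}$. The trigonometric polynomial $w^{\mathsf H}q_k$ has degree at most $m-1$ and does not depend on $k$. Bernstein's inequality, used as in [9], [10], gives $|\beta_i-\beta_{i'}|\le4\theta$. This forces $S=0$, which has probability at most $40/\Lambda$.

*Proof of Proposition III.5.* The tuples $M_k=\sum_{i\in I_k}g_ia_{\tau_i}^{\mathsf T}$ with $g_i\in\mathbb C^s$ form a space of dimension $Ksr>n$. Fix a nonzero such tuple in $\ker\mathcal A$. It does not depend on $(d,h)$, and $\|M\|_\perp=0$. Applying (6) to its complex multiples, optimality forces
$$\sum_kh_k^{\mathsf H}q_k(d)=0,\qquad q_k(d)=\sum_{i\in I_k}\langle E_k,u_iv_i^{\mathsf H}\rangle\,g_i.\tag{9}$$

Choose $k$ and $l$ with $g=(g_i[l])_{i\in I_k}\ne0$. The function $q_k(d)[l]$ is real analytic in the amplitudes of user $k$, which range over the connected set $(\mathbb C\setminus0)^r$. Suppose it vanished identically. Then the norm $f(d)=\|\sum_{i\in I_k}d_iu_iv_i^{\mathsf H}\|_*$ would satisfy $f(d+g)\ge f(d)$ on that set, by the subgradient inequality. Letting $d\to-g$ gives a contradiction.

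Thus $q_k(d)\ne0$ for almost every $d$. For such $d$, equation (9) confines $h_k$ to a null subset of the sphere. ∎

### C. A Null Space Property

From now on Assumptions III.1 and III.2 hold and $w=\mathbb Eb$. Let $Q=(I-ww^{\mathsf H})^{1/2}$. Put $\gamma=1-\|w\|^2$ if $\|w\|<1$, and $\gamma=1$ otherwise. We can write $b_{k,j}=w+Q\tilde b_{k,j}$, where $\tilde b_{k,j}$ is centered and isotropic in $\mathrm{range}(Q)$ and $\|\tilde b_{k,j}\|^2\le4\mu_0s/\gamma$. Set $\tilde b_{0,j}=1$.

A *split tuple* $\tilde M$ consists of $\tilde M_0\in\mathbb C^{1\times n}$ and matrices $\tilde M_1,\dots,\tilde M_K$ with columns in $\mathrm{range}(Q)$. Define
$$\tilde{\mathcal A}(\tilde M)[j]=\sum_{k=0}^K\tilde b_{k,j}^{\mathsf H}\tilde M_ke_j,\qquad\tilde Z_k=\mathcal H(\tilde M_k),$$
$$\tilde T_0=T(\mathcal U,\mathcal V),\qquad\tilde T_k=T(Qh_k\otimes\mathcal U_k,\mathcal V_k)\quad(k\ge1).$$

**Lemma IV.3.** Let $0<\delta\le1$ and $n\ge C\delta^{-4}\gamma^{-1}\mu_0sN\log^{10}n$. With probability at least $1-n^{-2}$, every $\tilde M\in\ker\tilde{\mathcal A}$ satisfies
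$$\sum_{k=0}^K\|P_{\tilde T_k}\tilde Z_k\|_*\le\delta\sum_{k=0}^K\|P_{\tilde T_k^\perp}\tilde Z_k\|_*.\tag{10}$$

The short antidiagonals of the Hankel matrix are handled by the next lemma. Let $\Pi$ be the projection of $\mathbb C^m$ onto its first $2J$ and last $2J$ coordinates.

**Lemma IV.4.** If $J$ is an integer with $N\le J\le cn/\log n$, then with probability at least $1-n^{-3}$,
$$\|\Pi P_{\mathcal U}\|^2=\|\Pi P_{\mathcal V}\|^2\le CJ\log^4n/n .$$

*Proof.* A fixed arc of length $1/J$ contains $q$ or more locations with probability at most $1/q!$. Take a union bound over a partition into $J$ such arcs. With the stated probability, every arc of length $1/J$ then contains at most $C\log n$ locations. By conjugation and reversal of coordinates, it suffices to bound the first $2J$ coordinates of a vector $f\in\mathcal V$.

Write $z_i=e^{2\pi\imath\tau_i}$ and extend $f[l]=\sum_it_iz_i^l$ to all $l\ge0$. Let $\rho=e^{-\kappa}$, where $\kappa=C_1\log n/m\le1/J$ and $C_1\ge1$ is chosen below. The function
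$$F(z)=\sum_{l\ge0}f[l]\rho^lz^l$$
lies in the span of the functions $(1-\rho z_iz)^{-1}$. In the Hardy space $H^2$, this span has the orthonormal Takenaka–Malmquist basis [14]
$$\psi_i(z)=\frac{\sqrt{1-\rho^2}}{1-\rho z_iz}\prod_{i'<i}\frac{z-\rho\bar z_{i'}}{1-\rho z_{i'}z}.$$
Normalize so that $F=\sum_ig_i\psi_i$ with $\sum_i|g_i|^2=1$. Write $z=|z|e^{-2\pi\imath t}$.

On the circle $|z|=\rho^{-1/2}$, a factor of the product has squared modulus
$$1+\frac{(|z|^2-1)(1-\rho^2)}{|1-\rho z_{i'}z|^2}\le1+\frac{C\kappa^2}{(\kappa+\mathrm{dist}(\tau_{i'},t))^2}.$$
By the count of locations, the product of these bounds is at most $e^{C\log n}$. Hence $|F|^2\le\sum_i|\psi_i|^2\le n^{C_2}$ on this circle, with $C_2$ independent of $C_1$. Take $C_1=C_2+1$. Parseval's identity gives
$$\sum_{l\ge m}|f[l]|^2\rho^{2l}\le n^{C_2}\rho^m\le\tfrac12 ,$$
so $\sum_{l<m}|f[l]|^2\ge1/2$.

On the circle $|z|=e^{-1/J}$, the factors have modulus at most one. Thus $|\psi_i|\le C\sqrt\kappa\,\varphi_i(t)$, where $\varphi_i(t)=(J^{-1}+\mathrm{dist}(\tau_i,t))^{-1}$. We have $\int\varphi_i\le C\log n$ and $\sum_i\varphi_i\le CJ\log^2n$. By Cauchy–Schwarz,
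$$|F|^2\le C\kappa\Big(\sum_i\varphi_i\Big)\Big(\sum_i|g_i|^2\varphi_i\Big).$$
Integrating over $t$ gives
$$\sum_l|f[l]|^2\rho^{2l}e^{-2l/J}\le C\kappa J\log^3n .$$
For $l<2J$ the weight on the left is at least $e^{-8}$, which proves the lemma. ∎

For the long antidiagonals we use two published results.

**Liu's inequality** [15, Lemma 3.1], based on [16]. Let $R\ge2$ and
$$\mathcal B=\{Z\in\mathbb C^{D\times D}:\|Z\|_F\le1,\ \|Z\|_*\le\sqrt R\,\|Z\|_F\}.$$
For at most $D^2$ fixed matrices $A_j$ and independent random signs $\epsilon_j$,
$$\mathbb E\sup_{\mathcal B}\Big|\sum_j\epsilon_j|\langle A_j,Z\rangle|^2\Big|\le C\sqrt R\,\log^3D\,\max_j\|A_j\|\,\sup_{\mathcal B}\Big(\sum_j|\langle A_j,Z\rangle|^2\Big)^{1/2}.$$

**Talagrand's inequality**, in the form of [17]. Let $\Xi=\sup_f|\sum_j(f(A_j)-\mathbb Ef(A_j))|$, where the $A_j$ are independent and $f$ ranges over a countable class. Suppose $|f|\le\varrho$ and $\sum_j\mathrm{Var}f(A_j)\le V$ for all $f$. Then for $t>0$,
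$$\mathbb P\big(\Xi>2\,\mathbb E\Xi+C\sqrt{Vt}+C\varrho t\big)\le e^{-t}.$$

*Proof of Lemma IV.3.* Take $J=\lfloor c\delta^2n/\log^4n\rfloor$ and $R=\lceil CN/\delta^2\rceil$. Call a split tuple *interior* if it is supported on the columns $J\le j\le n-1-J$. Identify a split tuple with $\tilde Z=\mathrm{diag}(\tilde Z_0,\dots,\tilde Z_K)$, padded with zeros to size $D\times D$, where $D=n^2$.

*Interior tuples.* For interior $j$, let $n_j\ge J$ be the length of the $j$-th antidiagonal, and put
$$A_j=n_j^{-1/2}\,\mathrm{diag}\big(\tilde b_{k,j}\otimes\mathcal H(e_j^{\mathsf T})\big)_{k=0}^K .$$
Then $\langle A_j,\tilde Z\rangle=\sqrt{n_j}\,\tilde{\mathcal A}(\tilde M)[j]$, and the hypothesis on $n$ gives
$$R\|A_j\|^2\le\varrho:=\frac{4R\mu_0s}{\gamma J}\le\frac{c}{\log^6n}.$$
The vector $(1,\tilde b_{1,j},\dots,\tilde b_{K,j})$ is isotropic. Hence $\sum_j\mathbb E|\langle A_j,Z\rangle|^2=\|\mathcal PZ\|_F^2$, where $\mathcal P$ is the orthogonal projection onto interior tuples. Define
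$$\Xi=\sup_{Z\in\mathcal B}\Big|\sum_j|\langle A_j,Z\rangle|^2-\|\mathcal PZ\|_F^2\Big| .$$
Symmetrization and Liu's inequality give $\mathbb E\Xi\le C\sqrt\varrho\,\log^3n\,\sqrt{1+\mathbb E\Xi}$, so $\mathbb E\Xi\le1/8$. Each summand is at most $\varrho$, and so is the sum of the variances. Talagrand's inequality gives $\Xi<1$ with probability at least $1-n^{-3}$.

On this event, $\mathcal B$ contains no interior element of $\ker\tilde{\mathcal A}$ of unit Frobenius norm. That is,
$$\|\tilde Z\|_F\le R^{-1/2}\|\tilde Z\|_*\quad\text{for all interior }\tilde M\in\ker\tilde{\mathcal A}.\tag{11}$$

*General tuples.* We cut smoothly, as is customary for Hankel operators [18]. Let
$$\chi_0[j]=2(1-|j|/2J)_+-(1-|j|/J)_+,\qquad\chi[j]=\chi_0[j]+\chi_0[j-n+1].$$
Since Fejér kernels are probability densities, $\chi$ is the Fourier transform of a measure of total variation at most $6$. Multiplying each column $j$ by $e^{2\pi\imath jt}$ multiplies the lift on both sides by unitary matrices. Therefore multiplying the columns by $\chi$ and by $1-\chi$ gives a decomposition $\tilde Z=Z^{\rm e}+Z^{\rm in}$ with
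$$\|Z^{\rm e}\|_*\le6\|\tilde Z\|_*,\qquad\|Z^{\rm in}\|_*\le7\|\tilde Z\|_* .$$

Let $\tilde M\in\ker\tilde{\mathcal A}$. Since $\tilde{\mathcal A}$ acts column by column, $Z^{\rm in}$ is an interior element of the kernel. The ranks of the matrices $P_{\tilde T_k}Z_k^{\rm in}$ sum to at most $4N$, so (11) gives
$$\sum_k\|P_{\tilde T_k}Z^{\rm in}_k\|_*\le14\sqrt{N/R}\,\|\tilde Z\|_*\le\tfrac\delta4\|\tilde Z\|_* .$$
Also $Z^{\rm e}_k=(I\otimes\Pi)Z_k^{\rm e}\Pi$. Using $P_{T(\mathcal C,\mathcal R)}Z=P_{\mathcal C}Z+(I-P_{\mathcal C})ZP_{\mathcal R}$ and Lemma IV.4,
$$\sum_k\|P_{\tilde T_k}Z_k^{\rm e}\|_*\le2\|\Pi P_{\mathcal V}\|\,\|Z^{\rm e}\|_*\le\tfrac\delta4\|\tilde Z\|_* .$$
Thus the left side of (10) is at most $\frac\delta2\|\tilde Z\|_*$. The triangle inequality for $\|\tilde Z\|_*$ now gives (10). ∎

Every $M\in\ker\mathcal A$ defines an element of $\ker\tilde{\mathcal A}$ by $\tilde M_0=\sum_kw^{\mathsf H}M_k$ and $\tilde M_k=QM_k$. The contractions $w^{\mathsf H}\otimes I$ and $Q\otimes I$ map $T_k$ into $\tilde T_0$ and $\tilde T_k$, respectively. So when (10) holds,
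$$\sum_{k=0}^K\|P_{\tilde T_k^\perp}\tilde Z_k\|_*\le2\|M\|_\perp,\qquad\sum_{k=0}^K\|P_{\tilde T_k}\tilde Z_k\|_*\le2\delta\|M\|_\perp.\tag{12}$$

*Proof of Theorem III.4.* (a) Take $\delta=\sqrt\gamma/4$. We have
$$\langle h_k\otimes E_k,Z_k\rangle=\langle Q^{-1}h_k\otimes E_k,\tilde Z_k\rangle .$$
The matrix $Q^{-1}h_k\otimes E_k$ lies in $\tilde T_k$ and has norm at most $\gamma^{-1/2}$. By (6) and (12), $\Delta(M)\ge\|M\|_\perp/2$ on $\ker\mathcal A$. If $\|M\|_\perp=0$, then (12) gives $QM_k=0$ for all $k$, so $M=0$.

(b) Take $\delta=1/2$. The stated tuple is feasible for (2), and the feasible perturbations are the elements of $\ker\tilde{\mathcal A}$. The column and row spaces of its lifts lie in the subspaces defining the $\tilde T_k$. A nonzero perturbation therefore raises the objective by at least
$$\sum_k\big(\|P_{\tilde T_k^\perp}\tilde Z_k\|_*-\|P_{\tilde T_k}\tilde Z_k\|_*\big),$$
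which is positive by (10).

If $|\alpha_k|<1$, then $\tilde X_k=Qh_kx_k^{\mathsf T}$ is nonzero and determines the line through $x_k$. The $x_k$ are linearly independent, so $\tilde X_0$ determines each $\alpha_kx_k$. Finally, $X_k^\natural=\tilde X_k+w\,\alpha_kx_k^{\mathsf T}$. ∎

### D. Construction of Dual Certificate

Now let $\|w\|=1$, so that $Q$ is the projection onto $w^\perp$. In the range of Theorem III.2 we have $N\le m$, so $\mathcal V$ is the direct sum of the $\mathcal V_k$. Define $Y\in\mathbb C^{m\times m}$ by
$$Y=\alpha_kE_k\ \text{ on }\mathcal V_k\quad(1\le k\le K),\qquad Y=0\ \text{ on }\mathcal V^\perp .$$
The subgradients constructed below all have component $Y$ along $w$.

**Lemma IV.5.** If (10) holds and $\|Y\|<1-2\delta$, then $X^\natural$ is the unique solution of (1).

*Proof.* Note that $|\alpha_k|\le\|Y\|<1$. Put $Y_k=Y(I-P_{\mathcal V_k})$ and
$$W_k=w\otimes Y_k-\frac{\bar\alpha_k}{1-|\alpha_k|^2}\,Qh_k\otimes P_{\mathcal U_k}Y_k .$$
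Since $\|Qh_k\|^2=1-|\alpha_k|^2$, we have $(h_k^{\mathsf H}\otimes P_{\mathcal U_k})W_k=0$. Also $W_kP_{\mathcal V_k}=0$, so $W_k\in T_k^\perp$. Moreover,
$$W_k^{\mathsf H}W_k=Y_k^{\mathsf H}(I-|\alpha_k|^2P_{\mathcal U_k})^{-1}Y_k,$$
$$Y_kY_k^{\mathsf H}=YY^{\mathsf H}-|\alpha_k|^2P_{\mathcal U_k}\preceq\|Y\|^2(I-|\alpha_k|^2P_{\mathcal U_k}).$$
Together these give $\|W_k\|\le\|Y\|$.

Because $\alpha_kE_k+Y_k=Y$,
$$h_k\otimes E_k+W_k=w\otimes Y+G_k,\qquad G_k=(Q\otimes I)(h_k\otimes E_k+W_k).$$
Here $Y\in\tilde T_0$ and $G_k\in\tilde T_k$, and all these matrices have norm at most one. For $M\in\ker\mathcal A$, (12) gives
$$\Big|\sum_k\langle h_k\otimes E_k+W_k,Z_k\rangle\Big|=\Big|\langle Y,\tilde Z_0\rangle+\sum_{k\ge1}\langle G_k,\tilde Z_k\rangle\Big|\le2\delta\|M\|_\perp .$$
Therefore $\Delta(M)\ge(1-\|Y\|-2\delta)\|M\|_\perp$.

It remains to show that $\|M\|_\perp=0$ implies $M=0$. In that case all $\tilde Z_k$ vanish by (12). So $Z_k=w\otimes H_k\in T_k$ for matrices $H_k$ with $\sum_kH_k=0$. Since $w$ is not parallel to $h_k$, membership in $T_k$ forces $H_k(I-P_{\mathcal V_k})=0$. The sum of the $\mathcal V_k$ is direct, so every $H_k$ is zero. ∎

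### E. Validating the Dual Certificate and Completing the Proof

We apply Lemma IV.3 with $\delta=\varepsilon/16$. Outside an event of probability $n^{-2}$, recovery then follows from $\|Y\|\le1-\varepsilon/4$.

*Proof of Theorem III.2(a).* Let $L=16/\varepsilon$. With probability at least $1-N^2L/m$, all locations are $L/m$ apart. The large sieve bounds [19] then place the eigenvalues of the Gram matrices of $(u_i)$ and $(v_i)$ in $[1-2/L,1+2/L]$. Hence, for $f=\sum_kf_k$ with $f_k\in\mathcal V_k$,
$$\|Yf\|^2\le\frac{L+2}{L-2}\sum_k|\alpha_k|^2\|f_k\|^2\le\Big(\frac{L+2}{L-2}\Big)^2(1-\varepsilon)^2\|f\|^2 .$$
This gives $\|Y\|\le1-\varepsilon/2$. ∎

Part (b) must allow many pairs closer than $1/n$. Join two spikes when their distance is less than $L/m$, and call the connected components *clusters*. Near-orthogonality of cluster subspaces is known [20]. We prove the version needed here.

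**Lemma IV.6.** Suppose $L\ge1$ and every cluster $\Gamma$ has at most two spikes. If $f_\Gamma\in\mathrm{span}\{v_i:i\in\Gamma\}$, then
$$\Big|\,\Big\|\sum_\Gamma f_\Gamma\Big\|^2-\sum_\Gamma\|f_\Gamma\|^2\Big|\le\frac{C\log n}L\sum_\Gamma\|f_\Gamma\|^2 .$$
The same holds for the $u_i$.

*Proof.* For a cluster $\{i,i'\}$ with $\theta<1$, use the basis
$$v_i,\qquad(v_{i'}-v_i)/\|v_{i'}-v_i\| .$$
The inner product of these vectors has modulus $\|v_{i'}-v_i\|/2\le1/2$. For every other cluster, use the $v_i$ themselves.

By (5), all these bases have bounded condition number. Each basis vector has the form $(g[l]v_i[l])_l$ with $i\in\Gamma$, where the maximum and the total variation of $g$ are at most $C$. Summation by parts therefore gives
$$|\langle f_\Gamma,f_{\Gamma'}\rangle|\le\frac{C\|f_\Gamma\|\|f_{\Gamma'}\|}{m\,\mathrm{dist}(\Gamma,\Gamma')}.$$
Distinct clusters are at least $L/m$ apart, and an arc shorter than $L/m$ contains at most two locations. So $\sum_{\Gamma'\ne\Gamma}(m\,\mathrm{dist}(\Gamma,\Gamma'))^{-1}\le C\log n/L$, and the Schur test finishes the proof. ∎

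Let $\nu=c_0\varepsilon$ for a sufficiently small absolute constant $c_0$. The hypothesis of part (b) is taken to be $\max_k|\alpha_k|\le\nu^2$. Choose $L=C\log n/\nu$, so that the relative error in Lemma IV.6 is at most $\nu$. Call a cluster *mixed* if it is a cross pair. Define
$$S_\pm=\#\big\{\text{cross pairs}:\ \theta<|\beta_i-\beta_{i'}|\pm\varepsilon\omega/2\big\}.$$

**Lemma IV.7.** Suppose that $\max_k|\alpha_k|\le\nu^2$ and

1. every cluster has at most two spikes;
2. the sum of $\xi_i^2$ over the spikes in mixed clusters is at most $\nu^4$;
3. $S_+=0$.

Then $\|Y\|\le1-\varepsilon/4$.

*Proof.* Let $f=\sum_\Gamma f_\Gamma\in\mathcal V$ with $\sum_\Gamma\|f_\Gamma\|^2=1$, so that $\|f\|\ge1-\nu$. Call a mixed cluster $\{i,i'\}$ *critical* if $\theta\le\nu$. For such a cluster, use the orthogonal decomposition
$$f_\Gamma=t_\Gamma(v_i+v_{i'})+g_\Gamma(v_i-v_{i'}).$$
By (5), $|t_\Gamma|\le\|f_\Gamma\|$ and $|g_\Gamma|\le(1+C\nu)\|f_\Gamma\|/\theta$. Let $f''$ be the sum of the terms $g_\Gamma(v_i-v_{i'})$ over the critical clusters, and let $f'=f-f''$.

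*The part $f'$.* Split $f'=\sum_kf_k'=\sum_{k,\Gamma}f'_{k,\Gamma}$ according to users and clusters. Every cluster satisfies
$$\sum_k\|f'_{k,\Gamma}\|^2\le C\nu^{-2}\|f_\Gamma\|^2 .$$
This is immediate for unmixed and for critical clusters, and follows from (5) for the others. Lemma IV.6 then gives $\sum_k\|f_k'\|^2\le C\nu^{-2}$.

Each cluster involves at most two users. So for any $y_k\in\mathcal U_k$, Lemma IV.6 also gives
$$\Big\|\sum_ky_k\Big\|^2\le2\,\frac{1+\nu}{1-\nu}\sum_k\|y_k\|^2 .$$
Taking $y_k=\alpha_kE_kf_k'$ yields $\|Yf'\|\le C\nu$.

*The part $f''$.* For a critical cluster, Lemma IV.1 gives
$$Y(v_i-v_{i'})=\beta_iu_i-\beta_{i'}u_{i'}+z_\Gamma,\qquad\|z_\Gamma\|\le4\omega\max(\xi_i,\xi_{i'}).$$
Condition 3 implies $\omega\le2\theta/\varepsilon$. With condition 2 and Cauchy–Schwarz,
$$\sum_\Gamma|g_\Gamma|\,\|z_\Gamma\|\le C\nu^2/\varepsilon\le C\nu .$$
Since $|\beta_i-\beta_{i'}|\le\omega$, condition 3 also implies $|\beta_i-\beta_{i'}|\le\theta/(1+\varepsilon/2)$. Hence
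$$\|\beta_iu_i-\beta_{i'}u_{i'}\|\le\big((1+\varepsilon/2)^{-1}+\nu^2\big)\theta .$$
Applying Lemma IV.6 to the $u_i$, we obtain $\|Yf''\|\le(1+\varepsilon/2)^{-1}+C\nu$.

Altogether $\|Y\|\le1-\varepsilon/3+C\nu\le1-\varepsilon/4$ when $c_0$ is small. ∎

*Proof of Theorem III.2(b).* By (4),
$$\mathbb ES_+\le(1+\varepsilon)\Lambda,\qquad\mathbb ES_-\ge(1-\varepsilon)\Lambda .$$

We use the Chen–Stein bound [21, Theorem 1]. Let $S=\sum_e\mathbf 1_e$ be a sum of indicators, each independent of the family of those outside its neighborhood. Then
$$|\mathbb P(S=0)-e^{-\mathbb ES}|\le\sum_e\sum_{e'\sim e}\mathbb E\mathbf 1_e\,\mathbb E\mathbf 1_{e'}+\sum_e\sum_{e'\sim e,\,e'\ne e}\mathbb E\,\mathbf 1_e\mathbf 1_{e'} .$$
Here two cross pairs are neighbors if they share a spike. The indicators have mean at most $C/n$ and are pairwise independent by (P). Thus
$$|\mathbb P(S_\pm=0)-e^{-\mathbb ES_\pm}|\le CN^3/n^2.\tag{13}$$

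*Lower bound on $p$.* Condition 1 of Lemma IV.7 fails with probability at most $N^3(2L/m)^2$. Given the spikes of its own user, a spike has a spike of another user within distance $L/m$ with probability at most $2NL/m$. By (7) and Markov's inequality, condition 2 fails with probability at most $2N^2Lr/(m^2\nu^4)$. Lemmas IV.5 and IV.7 and (13) now give $p\ge e^{-(1+\varepsilon)\Lambda}-\eta$.

*Upper bound on $p$.* A pair counted by $S_-$ has $\theta<\omega\le2\nu^2$. If it also has $\max(\xi_i,\xi_{i'})\le\varepsilon/16$, it violates (8). By (P) and (7),
$$p\le\mathbb P(S_-=0)+\frac{512\,r}{\varepsilon^2m}\,\mathbb ES_- .$$
Since $\mathbb ES_-\le CN^2/n$, (13) gives $p\le e^{-(1-\varepsilon)\Lambda}+\eta$. ∎

*Proof of Corollary III.3.* (a) Here $\Lambda\asymp\lambda$ by (3), so Theorem III.1 gives the first claim. For the second, take $\varepsilon=1/4$. When $s$ is below an absolute constant, apply Theorem III.2(a). Otherwise apply Theorem III.2(b), noting that
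$$\frac{N^3\log^2n}{n^2}=\lambda\cdot\frac{N\sqrt s\log^2n}{n}\le\lambda.\tag{14}$$

(b) We have $\mathbb P(|\alpha_k|>t)=(1-t^2)^{s-1}$. Hence $\mathbb P(|\alpha_k|\le t)\le st^2$ and $\mathbb E|\alpha_k|^{-1}\le2\sqrt s$. By convexity, $\mathbb E(\sum_k|\alpha_k|)^{-1}\le2\sqrt s/K$. Averaging Theorem III.1 over the $h_k$ and using (3) gives the first claim.

For the limit, pass to a subsequence along which $\lambda$ converges in $[0,\infty]$. If $\lambda\to\infty$, the first claim gives $p\to0$. Otherwise, the identity in (14) shows that $\eta\to0$ for each fixed $\varepsilon$. Also $\max_k|\alpha_k|\to0$ in probability, because $s/\log K\to\infty$.

The variables $\sqrt s\,\alpha_k$ have unit second moment and converge in law to standard complex Gaussians. Hence each variable
$$\sqrt s\int_0^1|\alpha_k-e^{2\pi\imath t}\alpha_{k'}|\,dt$$
has second moment at most $2$ and mean tending to $\sqrt{\pi/2}$. Their average over $k<k'$ has variance $O(1/K)$. Since $\sigma\sim\pi n/\sqrt{12}$,
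$$\frac\Lambda\lambda\ \longrightarrow\ \frac{\sqrt{12}}{\pi}\sqrt{\frac\pi2}=\sqrt{\frac6\pi}\quad\text{in probability}.$$
Apply Theorem III.2(b) conditionally on the $h_k$, and let $\varepsilon\to0$. ∎

## V. Conclusion

With Fourier subspaces and random sources, MVHL is limited by near collisions between spikes of different users. Once $K^2r^2/\sqrt s$ dominates $Ksr\log^{10}n$, it is the true order of the sample complexity for coefficient vectors with entries of equal modulus. For uniformly random coefficient vectors with $K\to\infty$ and $s\gg\log K$, the success probability has an explicit exponential limit. The split lift removes the quadratic term with the same subspaces. We have not determined the limiting constant for bounded $s$, and we have not optimized the power of the logarithm.
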